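# Heavy-Tailed Principal Component Analysis Without Signs: The Limit of the Log-Correlation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For superstatistical data $\mathbf X=A^{1/2}\mathbf G$, the best subspace under a logarithmic loss is the principal subspace of the Gaussian generator $\mathbf G$. Sayde, Khater, Fahs and Abou-Faycal proposed estimating the generator's correlations from the variables $\ln|X_i|$. We determine how far any extension of this method can go. In dimension $d$, with $m$ retained components and eigenvalue ratio $\lambda_m/\lambda_{m+1}\ge\kappa$, the number of samples needed to recover the subspace, up to coordinate sign changes, is
$$d^{\,\Theta\left(m+(m+\ln d)/\operatorname{arccosh}\kappa\right)}.$$
This holds over a polynomial range of $m$ and $\kappa$, provided that the spread of the retained eigenvalues does not exceed the gap. In particular, a single component with a constant eigenvalue ratio costs $d^{\Theta(\ln d)}$ samples. The lower bound holds for every law of $A$. The upper bound is attained by an estimator that needs no knowledge of $A$.

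## I. Introduction

Principal Component Analysis (PCA) remains meaningful for data that have no variance. Sayde et al. [1] consider $\mathbf X=A^{1/2}\mathbf G$ with $\mathbf G\sim\mathcal N(0,\Sigma)$. They show that the leading eigenvectors of $\Sigma$ minimize a logarithmic reconstruction loss, and they give two estimators of $\Sigma$. The first uses the ratios $X_i/X_j$. The second uses the *log-correlations* $\mathsf E[\ln|X_i|\ln|X_j|]$, which determine the absolute values of the correlations.

Absolute correlations do not determine the eigenvectors. It is natural to repair the second method by adding higher log-moments, since these reveal the signs of products such as $\Sigma_{12}\Sigma_{23}\Sigma_{31}$. Every such repair is a function of the magnitudes $|X_1|,\dots,|X_d|$. We ask how many samples the best such function needs. When signs are used, polynomially many suffice, for example through Tyler's estimator [2].

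Magnitudes of Gaussian vectors have been studied under the name of folded normal laws. Chen et al. [3] use their covariance to recover the sizes of the entries of a Gram matrix. Abas [4] shows that moments of orders two and three identify the correlation matrix, up to sign changes, under a condition on its graph.

The closest sample complexity result that we know concerns determinantal point processes, whose kernels are also seen only through principal minors [5]. Urschel et al. [6] show that learning a whole kernel takes a number of samples exponential in a cycle length. They assume that the nonzero entries are bounded below, and their hard instance is a cycle with one sign reversed. In PCA the entries may be arbitrarily small, and only a well-separated subspace of low dimension is wanted. These results therefore give neither bound for our problem.

### Our contributions

- We prove that PCA from magnitudes needs superpolynomially many samples, even for Gaussian data, one component and a bounded condition number. Running time plays no role in the bound.
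- We give a scale-invariant estimator that matches the lower bound up to a constant in the exponent, simultaneously in the dimension, the rank and the gap.
- We show that polynomially many samples of magnitudes cannot even approximate the largest eigenvalue within a factor $d^{o(1)}$.

Section II collects background and Section III states the problem. Section IV proves the lower bound, Section V constructs the estimator, and Section VI concludes.

*Notations.* Eigenvalues are ordered decreasingly. We write $P(\Sigma)$ for the projector onto the leading $m$ eigenvectors, and $\Sigma_S$ for the principal submatrix on a set $S$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A *sign matrix* $D$ is diagonal with entries $\pm1$. Total variation distance is denoted by TV. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. Preliminaries

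Throughout, $\mathbf X=A^{1/2}\mathbf G\in\mathbb R^d$, where $A>0$ is independent of $\mathbf G\sim\mathcal N(0,\Sigma)$ and $\Sigma$ is positive definite. The vector of magnitudes is $|\mathbf X|$.

A *signed graph* has a sign on each edge. Loops and parallel edges are allowed, and form cycles of lengths one and two. The sign of a walk is the product of the signs of its edges. Every negative closed walk contains a negative cycle. Vertex signs $D_i$ *violate* an edge $ij$ if its sign differs from $D_iD_j$. On a forest, there are always vertex signs that violate no edge.

We use two published facts.

**Fact 1** ([7], [8, Thm. 4.2.2]). Let $\ell,q$ be distinct primes congruent to 1 modulo 4, with $q>2\sqrt\ell$. There is an $(\ell+1)$-regular bipartite graph with at most $q^3$ vertices on each side and girth at least $2\log_\ell q$, whose biadjacency matrix has second singular value at most $2\sqrt\ell$. (When the graph of [7] is not bipartite, take its bipartite double cover.)

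**Fact 2** ([9]). The edges of any $(\ell+1)$-regular bipartite graph can be signed so that the signed biadjacency matrix has norm at most $2\sqrt\ell$.

## III. Problem Formulation

The matrices $\Sigma$ and $D\Sigma D$ give the same law of $|\mathbf X|$. We therefore measure error by the pseudometric
$$\operatorname{dist}(P,P')=\min_D\|P-DP'D\|_F .$$
For $\kappa>1$, let $\mathcal S=\mathcal S(d,m,\kappa)$ be the set of positive definite $d\times d$ matrices satisfying
$$\lambda_m\ge\kappa\lambda_{m+1},\qquad \lambda_1-\lambda_m\le\lambda_m-\lambda_{m+1}. \tag{1}$$
The second condition is vacuous for $m=1$.

Let $n^*(\varepsilon)$ be the least number of independent copies of $|\mathbf X|$ from which some estimator achieves $\operatorname{dist}(\hat P,P(\Sigma))\le\varepsilon$ with probability at least $2/3$, for every $\Sigma\in\mathcal S$. Put
$$\vartheta=\operatorname{arccosh}\kappa,\qquad k^*=m+\frac{m+\ln d}{\vartheta}.$$
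We work in the range
$$\kappa\le d^{1/8},\qquad k^*\le\sqrt d . \tag{2}$$
Theorems 1 and 2 show that, for each fixed small $\varepsilon$ and all large $d$,
$$\ln n^*(\varepsilon)\asymp k^*\ln d,$$
uniformly over (2) and over the law of $A$. The term $\ln d/\vartheta$ is the familiar number of Chebyshev iterations for finding a leading eigenvector, which also appears in query lower bounds [10]. Here it appears in the exponent of the sample size.

## IV. Main Results

The lower bound starts from two small matrices that agree on all small sets of coordinates, up to signs. We then spread each coordinate over a large block, so that the magnitudes reveal very little about it.

**Definition IV.1.** Symmetric matrices $K,K'$ are *$k$-locally equivalent* if, for each $S$ with $|S|<k$, there is a sign matrix $D$ with $K'_S=DK_SD$.

**Lemma 1.** Let $K,K'$ be $k$-locally equivalent, positive semidefinite $p\times p$ matrices of norm at most $\lambda$, with $p\le d$. Let $N=\lfloor d/p\rfloor$, let $J$ be the $N\times N$ all-ones matrix, and set
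$$\Sigma=I_d+\big((K\otimes J/N)\oplus0\big),\qquad \Sigma'=I_d+\big((K'\otimes J/N)\oplus0\big).$$
The corresponding Gaussian vectors satisfy
$$\operatorname{TV}(|\mathbf G|,|\mathbf G'|)\le\zeta^k,\qquad \zeta=\frac{22\,p\lambda}{k\sqrt N}.$$
If $\lambda_m>\lambda_{m+1}$ for both $K$ and $K'$, then $\operatorname{dist}(P(\Sigma),P(\Sigma'))=\operatorname{dist}(P(K),P(K'))$.

*Proof.*

**One block.** Take $\mathbf Y\sim\mathcal N(0,K)$. The coordinates of block $b$ of $\mathbf G$ are $Y_b/\sqrt N$ plus independent standard normal variables. Let $\nu_y$ be the law of their magnitudes given $Y_b=y$. Then
$$\frac{d\nu_y}{d\nu_0}(x)=e^{-y^2/2}\prod_{i=1}^N\cosh\frac{yx_i}{\sqrt N}.$$
The second moment of this density under $\nu_0$ is $\cosh^N(y^2/N)\le e^{y^4/(2N)}$. Hence
$$\|\nu_y-\nu_0\|_1\le\min\Big\{2,\sqrt{e^{y^4/(2N)}-1}\Big\}\le 2y^2/\sqrt N .$$

**Cancellation.** The joint law of the $p$ blocks is
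$$\sum_{S\subseteq\{1,\dots,p\}}\mathsf E\Big[\bigotimes_{b\in S}(\nu_{Y_b}-\nu_0)\otimes\bigotimes_{b\notin S}\nu_0\Big].$$
The term indexed by $S$ depends only on the law of $|\mathbf Y_S|$. It is therefore the same for $K$ and $K'$ when $|S|<k$. For $|S|=j\ge k$, the AM–GM inequality gives
$$\mathsf E\prod_{b\in S}Y_b^2\le\mathsf E(\lambda\chi_j^2/j)^j=(\lambda/j)^j\,j(j+2)\cdots(3j-2)\le(2\lambda)^j.$$
Thus
$$\operatorname{TV}\le\sum_{j\ge k}\binom pj\Big(\frac{4\lambda}{\sqrt N}\Big)^j\le\sum_{j\ge k}(\zeta/2)^j .$$
This is at most $\zeta^k$ if $\zeta\le1$. Otherwise the claim is trivial.

**Distance.** Write $Q=P(K)$ and $Q'=P(K')$. If $x_b$ is the average of the signs of $D$ on block $b$, then
$$\|P(\Sigma)-DP(\Sigma')D\|_F^2=2m-2\sum_{a,b}Q_{ab}Q'_{ab}x_ax_b.$$
The quadratic form is convex by the Schur product theorem, so its maximum over $[-1,1]^p$ is attained at a vertex. ∎

For small gaps we lengthen the edges of a graph. Consider a simple graph with signs $\sigma_{uv}$ and positive weights $w_{uv}$ that sum to one at each vertex. Let $M=(\sigma_{uv}w_{uv})$.

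Replace each edge by a path $u=x_0,\dots,x_L=v$, where $L\ge3$. All edges of the path have weight $w_{uv}$, the last has sign $\sigma_{uv}$, and the others are positive. Let $w(x)$ be the weighted degree in the new graph. Let $M_L$ have entries $\sigma_{xy}w_{xy}/\sqrt{w(x)w(y)}$, so that $\|M_L\|\le1$. The next lemma is a standard computation, included because we need the eigenvectors.

**Lemma 2.** Let $0\le\theta<\pi$. Extend a function $f$ on the old vertices to the new vertices by
$$\tilde f(x_t)=\alpha_tf(u)+\sigma_{uv}\beta_tf(v),\qquad \alpha_t=\frac{\sin((1-t/L)\theta)}{\sin\theta},\quad\beta_t=\frac{\sin(t\theta/L)}{\sin\theta},$$
taking limits at $\theta=0$. Then $f\mapsto\sqrt{w/L}\,\tilde f$ is an isometry from the eigenspace of $M$ at $\cos\theta$ onto the eigenspace of $M_L$ at $\cos(\theta/L)$.

*Proof.* At the new vertices, the eigenvalue equation is a three-term recurrence. Given the end values, its unique solution is $\tilde f$. At the old vertices the equation reads $\alpha_1f+\beta_1Mf=\cos(\theta/L)f$, which is equivalent to $Mf=\cos\theta\,f$. For such $f$ and $0<t<L$,
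$$\sum_{uv}w_{uv}\big(\tilde f(x_t)^2+\tilde f(x_{L-t})^2\big)=(\alpha_t^2+\beta_t^2+2\alpha_t\beta_t\cos\theta)\|f\|^2=\|f\|^2 .$$
Summing over $t$ and adding the old vertices gives $\sum_xw(x)\tilde f(x)^2=L\|f\|^2$. ∎

We can now prove the lower bound.

**Theorem 1.** There are absolute constants $c,\varepsilon_0,d_0>0$ such that, whenever $d\ge d_0$ and (2) holds, some $\Sigma,\Sigma'\in\mathcal S$ satisfy
$$\operatorname{dist}(P(\Sigma),P(\Sigma'))>2\varepsilon_0,\qquad \operatorname{TV}(|\mathbf X|,|\mathbf X'|)\le d^{-ck^*}$$
for every law of $A$. Consequently $n^*(\varepsilon_0)\ge d^{ck^*}/3$.

*Proof.* Multiplying by $A^{1/2}$ cannot increase total variation, so it suffices to treat $\mathbf G$. We give two kinds of input to Lemma 1, each with $\zeta\le d^{-1/20}$:

- expanders, with $k\ge c\ln d/\vartheta$;
- rings, for $m\ge3$, with $k\ge cm(1+1/\vartheta)$.

The better of the two has $k\ge ck^*$. For $m\le2$ the expanders suffice, because $\vartheta\le\ln d$.

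Let $L=\lfloor c_1/\vartheta\rfloor$, where $c_1\le1$ is a small absolute constant. Call the gap *small* if $L\ge3$, in which case $\kappa\le1+c_1^2/L^2$. Otherwise call it *large*, in which case $\vartheta>c_1/3$.

We describe the expanders for $m=1$. For general $m$, build them in dimension $d-m+1\ge d/2$ and append the block $\lambda_1I_{m-1}$ to both covariance matrices.

**Expanders, large gap.** Choose primes as in Fact 1, with $5\kappa\le\ell\le C\kappa$ and $q\asymp d^{1/14}$. Let $B$ be the biadjacency matrix and $B'$ its signing from Fact 2. Set
$$R=\frac{BB^\top}{\ell+1},\qquad R'=\frac{B'B'^\top}{\ell+1},\qquad K=R\oplus R',\qquad K'=R'\oplus R .$$
The matrix $R$ has the eigenvalue $\ell+1$. All other eigenvalues of $R$ and $R'$ are at most 4. Thus $\Sigma,\Sigma'\in\mathcal S$. Their leading eigenvectors have disjoint supports, so the distance is $\sqrt2$.

If $S$ is a set of fewer than $\log_\ell q$ rows, the edges meeting $S$ form a forest. On these rows, $B'$ is therefore obtained from $B$ by changing signs of rows and columns. This gives local equivalence with $k=\lceil\log_\ell q\rceil\ge c\ln d/\vartheta$. Finally, $p\le2q^3$, so $\zeta\le Cp^{3/2}\kappa/\sqrt d\le Cd^{-3/56}$.

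**Expanders, small gap.** Take $\ell=5$, $q\asymp d^{1/36}$ and edge weights $1/6$. Subdivide both the unsigned and the signed graph. Put $R=I+M_L$ and $R'=I+M'_L$, and define $K,K'$ as before.

By Lemma 2, both covariance matrices have $\lambda_1=3$ and $\lambda_2\le2+\cos(\theta_0/L)$, where $\cos\theta_0=\sqrt5/3$. They belong to $\mathcal S$ if $c_1$ is small, and the distance is again $\sqrt2$. Sets of fewer than $k=\lceil2L\log_5q\rceil$ vertices induce forests, which gives local equivalence. Since $p\le12q^3L$ and $L\le\sqrt d$, we have $\zeta\le Cd^{-1/8}$.

**Rings, large gap.** Here we adapt the reversed cycle of [6]. Let $E$ and $E'$ be $m\times m$ matrices with rows $e_j+e_{j+1}$ for $j<m$. Their last rows are $e_m+e_1$ and $e_m-e_1$, respectively. Put
$$F=\begin{pmatrix}I_m\\E/8\end{pmatrix},\qquad K=\kappa FF^\top,$$
and define $F',K'$ likewise. The spectra of $F^\top F$ and $F'^\top F'$ lie in $[1,17/16]$, so (1) holds.

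After any row of the lower block is deleted, $F$ and $F'$ differ only by signs of rows and columns. Hence we may take $k=m$. With $p=2m\le2\sqrt d$, this gives $\zeta\le Cd^{-1/8}$.

In $P(K)=F(F^\top F)^{-1}F^\top$, consider the $m$ entries that join cyclically consecutive rows of the lower block. Each is within $\frac1{64}\cdot\frac2{17}$ of $\frac1{64}$. The same holds for $P(K')$, except that exactly one entry is near $-\frac1{64}$ instead. Conjugation by $D$ preserves the product of these entries, so some corresponding pair always has opposite signs. The distance is therefore at least $1/50$.

**Rings, small gap.** Take a cycle of length $2m$ whose weights alternate between $1-\eta$ (heavy) and $\eta$ (light), for a small absolute constant $\eta$. Light edge $j$ runs from heavy edge $j$ to heavy edge $j+1$, and has sign $\sigma_j$. In the first copy all signs are positive. In the second, only $\sigma_m$ is negative.

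Put $K=I+M_L$ and $K'=I+M'_L$. Every proper subset of the vertices induces a forest. Hence $k=p=2mL\le2\sqrt d$ and $\zeta\le Cd^{-1/4}$.

In either copy $\|M-M_0\|\le2\eta$, where $M_0$ is the adjacency matrix of the heavy matching. So $M$ has $m$ eigenvalues in $[1-2\eta,1]$, and the others are negative. Lemma 2 gives
$$3\ge\lambda_1\ge\lambda_m\ge2+\cos\frac{\arccos(1-2\eta)}L,\qquad\lambda_{m+1}\le2+\cos\frac{\pi}{2L}.$$
This implies (1) when $\eta$ and $c_1$ are small.

Let $f_1,\dots,f_m$ be orthonormal leading eigenvectors of $M$, and put $\phi(x)=\sum_a\tilde f_a(x)f_a$. For new vertices $x,y$ on light edges, Lemma 2 gives
$$P(K)_{xy}=\frac{2\eta}L\langle\phi(x),\phi(y)\rangle .$$
As $\eta\to0$, we have $\alpha_t\to1-t/L$, $\beta_t\to t/L$ and $\|P(M)-(I+M_0)/2\|\to0$, uniformly in $m$ and $L$. Let $z_j$ be the unit-norm indicator of heavy edge $j$. On light edge $j$, with the error measured in norm,
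$$\sqrt2\,\phi(x_t)=(1-t/L)z_j+\sigma_j(t/L)z_{j+1}+o(1).$$
Consequently, for small $\eta$ and in either copy, $\sigma_jP(K)_{xy}\ge\eta/(10L)$ whenever $x$ and $y$ lie in the middle thirds of light edges $j$ and $j+1$.

Fix $D$, and choose one vertex from each middle third. For some consecutive pair, the entries of $P(K)$ and $DP(K')D$ have opposite signs, and so differ by at least $\eta/(5L)$. Each middle third has at least $L/6$ vertices. Averaging the squared differences over all choices gives $\|P(K)-DP(K')D\|_F\ge\eta/30$.

**Conclusion.** All four distances exceed an absolute constant $2\varepsilon_0$. An estimator of accuracy $\varepsilon_0$ would force the total variation between the two $n$-sample laws to be at least $1/3$. That total variation is at most $nd^{-ck^*}$. ∎

The constructions have two further consequences.

- Apply Lemma 1 directly to the first pair $R,R'$. For $2\le\kappa\le d^{1/8}$, distinguishing $\lambda_1\le5$ from $\lambda_1\ge5\kappa$ takes $d^{\Omega(\ln d/\ln\kappa)}$ samples. Thus polynomially many samples cannot approximate $\lambda_1$ within a factor $d^{o(1)}$.
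- Take the first ring with $\kappa=2$ and $N$ a large constant. Recovering a small fixed fraction of the components takes $e^{\Omega(d)}$ samples.

## V. Methods

### A. The estimator

For a nonempty set $S$, define
$$h_\Sigma(S)=\mathsf E\ln\frac{\|\mathbf X_S\|^2}{\|\mathbf X\|^2}.$$
This statistic borrows from both methods of [1]. It is a log-moment of the magnitudes, and the ratio removes $A$.

Let $g$ be standard normal. The variable $Q=\|\mathbf G_S\|^2/\operatorname{tr}\Sigma_S$ is a convex combination of copies of $g^2$. By Jensen's inequality,
$$\mathsf E\ln g^2\le\mathsf E\ln Q\le0,\qquad \mathsf E\ln^2Q\le16\,\mathsf E\big(Q^{1/4}+Q^{-1/4}\big)\le16\big(1+\mathsf E|g|^{-1/2}\big). \tag{3}$$
Scaling $\Sigma$ changes neither $h_\Sigma$ nor $P(\Sigma)$. Call $\Sigma$ *normalized* if $\mathsf E\ln\|\mathbf G\|^2=\mathsf E\ln g^2=-1.27\ldots$. By (3), a normalized matrix has $1/4\le\operatorname{tr}\Sigma\le1$.

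Given an order $k$, let $\hat h(S)$ be the sample version of $h_\Sigma(S)$. Choose a normalized $\hat\Sigma\in\mathcal S$ that minimizes $\max_{|S|\le k}|h_{\hat\Sigma}(S)-\hat h(S)|$ to within $n^{-1/2}$, and return $P(\hat\Sigma)$. Choosing from a countable dense set makes this measurable. There are at most $d^k$ sets $S$, so (3) gives
$$\mathsf E\max_{|S|\le k}|h_{\hat\Sigma}(S)-h_\Sigma(S)|\le C\sqrt{d^k/n}. \tag{4}$$

### B. From log-moments to cycles

In this subsection $\Sigma,\Sigma'$ are normalized, and $\delta=\max_{|S|\le k}|h_\Sigma(S)-h_{\Sigma'}(S)|$.

**Lemma 3.** For $1\le|S|\le k$, the difference $\Delta_S=\det\Sigma_S-\det\Sigma'_S$ satisfies $|\Delta_S|\le(20k^2)^{|S|}\delta$.

*Proof.* Let $s=|S|$, $f_1(u)=\det(I+u\Sigma_S)$ and $f_2(u)=\det(I+u\Sigma'_S)$. Frullani's integral and the Gaussian Laplace transform give
$$h_\Sigma(S)-h_{\Sigma'}(S)=\int_0^\infty\big(f_2^{-1/2}-f_1^{-1/2}\big)\frac{du}u=\sum_{\emptyset\ne T\subseteq S}\Delta_T\,I_{|T|},$$
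where
$$I_j=\int_0^\infty\frac{u^{j-1}\,du}{\sqrt{f_1f_2}\,(\sqrt{f_1}+\sqrt{f_2})}.$$
These integrals are finite for $1\le j\le s$. On $[0,1]$ we have $1\le f_1,f_2\le e$, so $I_s\ge1/(9s)$. Splitting the integral at $u=1$ gives $I_j\le\frac12+I_s\le9sI_s$. Therefore
$$|\Delta_S|\le9s\Big(\delta+\sum_{\emptyset\ne T\subsetneq S}|\Delta_T|\Big).$$
Put $x=20k^2$. By induction on $s$, the right side is at most $9s\delta\big((x+1)^s-x^s\big)\le18s^2x^{s-1}\delta\le x^s\delta$. ∎

Write $\Sigma=U+V$ and $\Sigma'=U-V$. The *comparison graph* joins each pair $i\le j$ by a positive edge of weight $|U_{ij}|$ and a negative edge of weight $|V_{ij}|$. These two weights sum to $\max(|\Sigma_{ij}|,|\Sigma'_{ij}|)\le1$. The weight $w$ of a walk is the product of its edge weights.

**Lemma 4.** Every negative cycle of length at most $k$ in the comparison graph has weight at most $(80k^5)^k\delta$.

*Proof.* Let $\tau=1/(4k^3)$. Among these cycles, choose $\gamma$ maximizing $\tau^{|\gamma|}w(\gamma)$. Let $S$ be its vertex set and $s=|S|$. By Lemma 3, it suffices to prove $w(\gamma)\le|\Delta_S|$. This is immediate if $w(\gamma)=0$ or $s=1$, so assume otherwise.

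**Chords.** A *chord* is an edge inside $S$ that is neither in $\gamma$ nor a positive loop. The ends of a chord $e$ split $\gamma$ into two arcs of opposite signs. Let $\alpha(e)$ be the arc with the sign of $e$; for a negative loop it is all of $\gamma$. This arc has at least two edges, since otherwise it would be $e$ itself. Replacing $\alpha(e)$ by $e$ gives a shorter negative cycle, so maximality implies
$$\tau w(e)\le\tau^{|\alpha(e)|}w(\alpha(e)). \tag{5}$$

**Competing cycles.** Let $\gamma_1\ne\gamma$ be a negative cycle inside $S$ that has $j\ge1$ chords and misses $r$ vertices. Replace each chord by its arc. The result is a negative closed walk on $\gamma$ with $t\ge s-r+j$ steps.

A closed walk on a cycle uses all its edges with the same parity, and here that parity must be odd. So $t\ge s$, and the walk has weight at most $w(\gamma)$. By (5),
$$w(\gamma_1)\le\tau^{t-s+r}w(\gamma)\le\tau^{\max(j,r)}w(\gamma).$$
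Two negative cycles with the same chords coincide, because their symmetric difference is a positive subgraph of $\gamma$ with even degrees. Hence at most $k^{2j}$ of them have $j$ chords.

**Expanding the determinant.** The quantity $\Delta_S/2$ is the sum of those terms of $\det(U_S+V_S)$ that have an odd number of factors from $V$. Each such term contains a negative cycle. The two orientations of $\gamma$ give two equal terms of size $w(\gamma)$. The terms containing a given $\gamma_1$ have total size at most $2r!\,w(\gamma_1)\le2(k\tau)^jw(\gamma)$. Thus
$$|\Delta_S|/2\ge2w(\gamma)\Big(1-\sum_{j\ge1}(k^3\tau)^j\Big)=\tfrac43w(\gamma).\qquad∎$$

### C. From short cycles to global signs

We need one choice of signs that is correct on nearly all of the principal subspace. The next lemma combines ball growing, as used for odd cycles in [11], with expander pruning, as in [12]. The expansion hypothesis is what gives a length of order $m+\log d$ rather than $m\log d$. Write $Y^+$ for a vertex set $Y$ together with its neighbours.

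**Lemma 5.** Let $0<a\le1$ and $0<\varepsilon_1\le a/4$. There is $C_0=C_0(a,\varepsilon_1)$ with the following property. Suppose that a signed graph on $d$ vertices carries a measure $\mu$ of total mass $m\ge1$, and that for some $\rho\ge2$,
$$\mu(Y^+)\ge\min\{2\rho\,\mu(Y),a\}\quad\text{for all }Y. \tag{6}$$
If no negative cycle has length at most $C_0(m+\log_\rho d)$, then there are vertex signs for which the endpoints of violated edges have total mass at most $3\varepsilon_1$.

*Proof.* Put $\beta=\varepsilon_1/m$. Start with $W$ equal to the whole vertex set. Repeatedly apply the first available step below, until neither applies.

1. *Prune.* If some $Y\subseteq W$ has $\mu(Y^+\cap W)<\min\{\rho\mu(Y),a/2\}$, add $Y^+\cap W$ to a set $Z_1$ and remove $Y$ from $W$.
2. *Grow.* Take a vertex of $W$ of mass at least $\varepsilon_1/d$. Let $v_r$ be the mass of the ball of radius $r$ around it, in the graph induced on $W$. Take the least $r$ with $v_{r+3}-v_r\le\beta v_r$. Call the ball of radius $r+1$ a *cluster*. Add the spheres of radii $r+1,r+2,r+3$ to a set $Z_2$, and remove the ball of radius $r+2$ from $W$.

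**The sets $Z_1,Z_2$ are light.** The clusters are disjoint, so $\mu(Z_2)\le\beta m=\varepsilon_1$. Let $Y_*$ be the union of the pruned sets. At all times, $\mu(Z_1)\le\rho\mu(Y_*)$ and $Y_*^+\subseteq Z_1\cup Z_2$.

Suppose that $\mu(Z_1)\le\varepsilon_1$ before a pruning step. After it, $\mu(Y_*^+)<2\varepsilon_1+a/2\le a$. Then (6) gives
$$2\mu(Z_1)\le2\rho\mu(Y_*)\le\mu(Y_*^+)\le\mu(Z_1)+\varepsilon_1.$$
Hence $\mu(Z_1)\le\varepsilon_1$ throughout.

**The clusters have small radius.** During a growth step no pruning is possible. So the $t$-neighbourhood in $W$ of any $Y\subseteq W$ has mass at least $\min\{\rho^t\mu(Y),a/2\}$. Let $J=\lfloor2m/a\rfloor$, and for $1\le j\le J$ define
$$r_1=\lceil\log_\rho(d/\varepsilon_1)\rceil,\qquad t_j=\Big\lceil\log_\rho\frac1{\beta j}\Big\rceil,\qquad r_{j+1}=r_j+2t_j+3 .$$
Here $\beta j\le1/2$, so $t_j\ge1$. We have $v_{r_1}\ge a/2$.

Suppose that $v_{r_j}\ge ja/2$ and that the stopping rule fails at $r=r_j+t_j$. Then the next three spheres have mass greater than $\beta ja/2$. Their $t_j$-neighbourhood has mass at least $a/2$, and it lies between radii $r_j+1$ and $r_{j+1}$. So $v_{r_{j+1}}\ge(j+1)a/2$.

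Since $(J+1)a/2>m$, the rule holds at some $r<r_{J+1}$. Using $J!\ge(J/e)^J$ and $\beta J\ge\varepsilon_1$, we get $\sum_jt_j\le J+J\log_2(e/\varepsilon_1)$. Thus $2r+3\le C_0(m+\log_\rho d)$ for a suitable $C_0$.

**Choosing the signs.** In each cluster, choose signs that respect a breadth-first tree. A violated edge inside the cluster would close a negative cycle of length at most $2r+3$, so there is none. Give all other vertices arbitrary signs.

Now take an edge that is not inside a cluster. If it is ever touched by a removal, then at the first such step both its endpoints enter $Z_1$ or both enter $Z_2$. Otherwise both endpoints lie in the final $W$, which has mass at most $\varepsilon_1$. ∎

### D. The matching upper bound

**Theorem 2.** For each $\varepsilon\in(0,1]$ there are $C_\varepsilon,d_\varepsilon$ such that $n^*(\varepsilon)\le d^{C_\varepsilon k^*}$ whenever $d\ge d_\varepsilon$ and (2) holds. The estimator of Section V-A attains this bound for every law of $A$.

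*Proof.* Set $C_1=\cosh24$, $a=1/(4C_1^2)$ and $\varepsilon_1=(\varepsilon/(6C_1))^2$. Take $C_0$ from Lemma 5, and let $k=\lceil12C_0k^*\rceil$ and $n=d^{26k}$. For large $d$ we have $k\le d$.

By (4) and Markov's inequality, it suffices to prove the following deterministic statement: if $\Sigma,\Sigma'\in\mathcal S$ are normalized and $\delta\le d^{-12k}$, then $\operatorname{dist}(P(\Sigma),P(\Sigma'))\le\varepsilon$. Write $\lambda_i$ for the eigenvalues of $\Sigma$. By symmetry, assume $\lambda_{m+1}(\Sigma')\le\lambda_{m+1}$.

**Thresholding.** Set to zero all entries of $U$ and $V$ of size less than $d^{-6}$. This gives matrices $\tilde\Sigma=\tilde U+\tilde V$ and $\tilde\Sigma'=\tilde U-\tilde V$, each within $\xi=2d^{-5}$ of its original in Frobenius norm. Let $\Gamma$ be the signed graph of the surviving edges. Since $(80k^5)^k\delta<d^{-6k}$, Lemma 4 shows that $\Gamma$ has no negative cycle of length at most $k$.

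By (1) and the normalization, $\lambda_m\ge\lambda_1/2\ge1/(8d)$. By (2), $1-1/\kappa\ge1/d$. So the eigengap of $\Sigma$ is at least $1/(8d^2)$, and the same holds for $\Sigma'$. By the Davis–Kahan theorem [13], a perturbation of Frobenius norm $\xi$ moves the projector by at most $2^{3/2}\xi$ divided by the eigengap. Hence $P=P(\tilde\Sigma)$ and $P'=P(\tilde\Sigma')$ are within $Cd^{-3}$ of the original projectors.

**Amplifying the gap.** Put $\nu=\lambda_{m+1}+\xi$ and $\kappa_1=(\lambda_m-\xi)/\nu=\cosh\vartheta_1$. For large $d$ we have $\lambda_m(1-\kappa^{-1/2})\ge\xi(1+\sqrt\kappa)$. This gives $\kappa_1\ge\sqrt\kappa$, and hence $\vartheta_1\ge\vartheta/2$.

By (1) and Weyl's inequality, the leading $m$ eigenvalues of $\tilde\Sigma/\nu$ lie in $[\kappa_1,4\kappa_1-3]$. The last $d-m$ eigenvalues of both $\tilde\Sigma/\nu$ and $\tilde\Sigma'/\nu$ lie in $[-1,1]$.

Let $T_b$ be the Chebyshev polynomial of degree $b=\lceil6/\vartheta_1\rceil$, and set
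$$H=T_b(\tilde\Sigma/\nu),\qquad H'=T_b(\tilde\Sigma'/\nu),\qquad \rho=\cosh(b\vartheta_1)>200 .$$
Then $\|(I-P)H\|\le1$ and $\|(I-P')H'\|\le1$. On the range of $P$, the eigenvalues of $H$ lie in $[\rho,C_1\rho]$. This is clear for $b=1$. For $b\ge2$, use $b\vartheta_1\le12$ and $4\kappa_1-3\le\cosh2\vartheta_1$.

Define $\Gamma_b$ by joining $i$ and $j$ with an edge of sign $\sigma$ whenever $\Gamma$ has a walk between them of sign $\sigma$ and length at most $b$. This graph has no negative cycle of length at most $k/b$. Since $\ln\rho\ge b\vartheta_1/2$,
$$b\,(m+\log_\rho d)\le m+\frac{6m+2\ln d}{\vartheta_1}\le12k^* .$$
So $\Gamma_b$ satisfies the cycle hypothesis of Lemma 5.

**Expansion.** This step is a variant of Tanner's bound [14]. Let $\Pi_Y$ be the coordinate projector onto $Y$, and put $\mu(Y)=\|\Pi_YP\|_F^2$. This measure has total mass $m$. Taking neighbourhoods in $\Gamma_b$, we have $\Pi_YH=\Pi_YH\Pi_{Y^+}$. Therefore
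$$\rho\sqrt{\mu(Y)}\le\|\Pi_YHP\|_F\le\|\Pi_YH\|\sqrt{\mu(Y^+)}\le\big(C_1\rho\sqrt{\mu(Y)}+1\big)\sqrt{\mu(Y^+)} .$$
It follows that $\mu(Y^+)\ge\min\{\rho^2\mu(Y)/4,\,a\}$, which implies (6). Lemma 5 now supplies a sign matrix $D$ for which the set $Z$ of endpoints of violated edges has $\mu(Z)\le3\varepsilon_1$.

**Comparing the subspaces.** The entries $H_{ij}$ and $H'_{ij}$ are sums over the same walks in $\Gamma$, and corresponding terms differ by the sign of the walk. Hence $DH'D-H$ has zero columns outside $Z$.

Put $P''=DP'D$ and $\Theta=(I-P'')P$. Then
$$DH'D\,\Theta-\Theta H=(I-P'')(DH'D-H)\,\Pi_ZP .$$
The left side has Frobenius norm at least $(\rho-1)\|\Theta\|_F$. The right side has Frobenius norm at most $(1+C_1\rho)\sqrt{3\varepsilon_1}$. Since $P$ and $P''$ have the same rank,
$$\|P-P''\|_F=\sqrt2\,\|\Theta\|_F\le3C_1\sqrt{\varepsilon_1}=\varepsilon/2 .$$
Adding the thresholding error completes the proof. ∎

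## VI. Conclusions

The log-correlation method of [1] can be extended to recover the principal subspace, up to coordinate signs, with no knowledge of the tails. The best extension needs $d^{\Theta(k^*)}$ samples. For one component in the range (2), this is polynomial exactly when the eigenvalue ratio grows as a power of $d$. The ratio method of [1] keeps the signs and is not subject to this bound.

We have not identified the constant in the exponent, and we make no claim about the running time of the estimator. For $m\ge2$, the upper bound uses the second condition in (1), and we do not know whether that condition can be removed.
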